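# A critical law for the largest sample covariance eigenvalue of linear processes with positive power-law coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the $p$ rows of $\mathbf X$ be independent linear processes observed at $n$ times, with $n/p\to y\in(0,\infty)$. We assume positive coefficients $c_j\sim\kappa j^{-1-\delta}$, $0<\delta<1$, and independent symmetric innovations of unit variance whose moments do not exceed the Gaussian ones. For $\delta<1/2$ there is a ratio $y_c>0$ below which the largest eigenvalue of $p^{-1}\mathbf X\mathbf X^T$ is asymptotically Gaussian, and above which it follows the Tracy–Widom law. In the window $p=n/y_c+O(n^{2\delta})$ the Tracy–Widom law survives if $\delta\le1/3$. For $1/3<\delta<1/2$ the fluctuations in this window have order $n^{\delta-1}$. Their limit laws are built from the spectrum of the fractional Laplacian on an interval and have upper tail exponent $1/(1-\delta)$. We also show that the leading principal component of these short-memory data has non-summable limiting autocorrelations exactly when $y\le y_c$.

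## 1. Introduction and main results

Principal component analysis of a panel of time series rests on the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $p^{-1}\mathbf X\mathbf X^T$, where $\mathbf X=(X_{i,t})$ records $p$ series at times $t=1,\dots,n$. We consider large panels, $n/p\to y\in(0,\infty)$, whose rows are independent linear processes
$$X_{i,t}=\sum_{j\ge0}c_jZ_{i,t-j}.$$
Their autocovariance is $\gamma(h)=\sum_jc_jc_{j+|h|}$ and their spectral density is $f(\omega)=\sum_h\gamma(h)e^{-\mathrm ih\omega}$.

Pfaffel and Schlemm [16] expressed the limiting spectral distribution through $y$ and $f$, assuming $|c_j|\le C(j+1)^{-1-\delta}$ and some regularity of $f$; see also Yao [19]. The exponent $\delta$ plays no role in their answer. We ask whether it matters for the largest eigenvalue.

At a regular edge the Tracy–Widom law holds for general population covariances [5, 8, 11]. Finitely many spikes deform this law or make it Gaussian [1, 2], and long memory can also lead to Gaussian fluctuations [13]. The closest work is that of Kwak, Lee and Park [9], which builds on Lee and Schnelli [10]. For population spectra that are thin at their upper end, they found the threshold called $y_c$ below and located the top eigenvalues away from it. Neuschel and Venker [14] treat the corresponding critical time for the deformed GUE. They point out that their scaling constants need not be finite when the inverse third moment of the initial spectrum diverges. In our model that is the range $1/3\le\delta<1/2$.

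We treat the critical point, including this range, for real and possibly non-Gaussian data. Our assumptions are:

* **(A1)** $c_j>0$ for all $j\ge0$, $\sum_jc_j=1$, and $c_j\sim\kappa j^{-1-\delta}$ with $\kappa>0$ and $0<\delta<1$.
* **(A2)** The $Z_{i,t}$ are independent and symmetric, $\mathbb EZ_{i,t}^2=1$, and $\mathbb EZ_{i,t}^{2l}\le(2l-1)!!$ for all $l$.

The condition $\sum c_j=1$ only fixes the scale, so that $\max f=f(0)=1$. Condition (A2) admits Gaussian, uniform and $\pm1$ variables, which need not be identically distributed.

We write $\langle\cdot\rangle$ for the average over $\omega\in[-\pi,\pi]$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. Since $1-f(\omega)\asymp|\omega|^\delta$, the number
$$y_c=\big\langle f^2/(1-f)^2\big\rangle^{-1}$$
is positive for $\delta<1/2$ and zero otherwise. For $\delta<1/2$ put $s_n=n^{-2\delta}(n/y_c-p)$.

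Let $\tau_1\ge\tau_2\ge\dots$ be the eigenvalues of $\Gamma=(\gamma(s-t))_{s,t=1}^n$. For $0<w<1/\tau_1$ set
$$\theta_k(w)=\frac{\tau_kw}{1-\tau_kw},\qquad x(w)=\frac1w\Big(1+\frac1p\sum_k\theta_k(w)\Big).$$
The convex function $x$ attains its minimum $x_*$ at the point $w_*$ where $\sum_k\theta_k(w_*)^2=p$. With $\theta_k=\theta_k(w_*)$, define
$$\varepsilon=\Big(p+\sum_k\theta_k^3\Big)^{-1/3},\qquad \xi_{j,n}=p\varepsilon w_*(\lambda_j-x_*).\tag{1.1}$$
This is the normalization of [5].

**Theorem 1.1.** *Assume (A1) and (A2).*

1. *The variable $\xi_{1,n}$ converges in distribution to the real Tracy–Widom law in each of these cases: $y>y_c$; or $\delta\le1/3$ and $s_n$ is bounded below; or $1/3<\delta<1/2$ and $s_n\to\infty$.*
2. *It converges to $N(-2,2)$ if $y<y_c$, or if $1/3<\delta<1/2$ and $s_n\to-\infty$.*
3. *If $1/3<\delta<1/2$ and $s_n\to s\in\mathbb R$, then the variables*
$$pn^{-\delta}\Big(\lambda_j-1-\frac np\Big\langle\frac f{1-f}\Big\rangle\Big),\qquad j\ge1,$$
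*converge in finite-dimensional distributions to real random variables $\zeta_j$ whose joint law depends only on $(\delta,\kappa,s)$. Moreover,*
$$-\log\mathbb P(\zeta_1>x)\asymp x^{1/(1-\delta)},\qquad x\to\infty.\tag{1.2}$$

The limit is described in (2.11) through the eigenvalues of the fractional Laplacian. The transition is also visible in the leading principal component, viewed as a time series. Let
$$\ell=\min_{0<w\le1}\Big(\frac1w+y\Big\langle\frac f{1-wf}\Big\rangle\Big),$$
and let $w_y$ be the minimizer. Thus $w_y=1$ if and only if $y\le y_c$.

**Theorem 1.2.** *Assume (A1) and (A2), and let $\psi\in\mathbb R^n$ be a unit top eigenvector of $\mathbf X^T\mathbf X$. Then, in probability, $\lambda_1\to\ell$ and, for each fixed $h\ge1$,*
$$\sum_{t=h+1}^n\psi_t\psi_{t-h}\longrightarrow\rho(h)=\rho_\infty+\frac y\ell\Big\langle\frac{f\cos h\omega}{(1-w_yf)^2}\Big\rangle .$$
*Here $\rho_\infty=(1-y/y_c)/\ell$ if $y<y_c$, and $\rho_\infty=0$ otherwise. If $y>y_c$, then $\rho$ is summable. If $y\le y_c$, then $\rho(h)-\rho_\infty\sim Ch^{2\delta-1}$.*

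**Remark 1.3.** The exponent in (1.2) lies strictly between the Tracy–Widom exponent $3/2$ and the Gaussian exponent $2$. So $\zeta_1$ is not an affine image of either law, and its distribution determines $\delta$.

**Remark 1.4.** The comparison with Gaussian data uses both the positivity of the $c_j$ and the moment bound in (A2). We make no claim under the fourth-moment assumption of [16].

Section 2 contains the proofs, and Section 3 gives examples.

## 2. Proofs

We first treat Gaussian data. We allow a general covariance here, so that limits can be identified by comparison with simpler models. The method of high moments and their expansion in maps goes back to [6, 15, 17], and we reduce maps to schemes as in [4].

Put $b_{k,n}=\varepsilon\theta_k$ and $L=p\varepsilon w_*x_*=\varepsilon(p+\sum\theta_k)$. If $\Gamma$ has order at most $Cp$, then $\sum\theta_k\le Cp$ by the Cauchy–Schwarz inequality. Hence
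$$\varepsilon\le p^{-1/3},\qquad L\asymp p\varepsilon,\qquad cp^{1/2}\le L\le Cp^{2/3}.$$

**Theorem 2.1.** *Let $p\to\infty$, and let the rows of $\mathbf X$ be independent $N(0,\Gamma)$ vectors, with $\Gamma\ne0$ of order at most $Cp$. Suppose $b_{k,n}\to b_k$ for each $k$. Then $\sum_j\delta_{\xi_{j,n}}$ converges in distribution, vaguely on $(-\infty,\infty]$, to a point process $\Xi_b$ on $\mathbb R$ whose law depends only on $b=(b_k)$. It has infinitely many points almost surely if*
$$\sum b_k^3<1\quad\text{or}\quad\sum b_k^2=\infty.\tag{2.1}$$

*Proof.* We may replace $\xi_{j,n}=L(\lambda_j/x_*-1)$ by $L\log(\lambda_j/x_*)$. Put $Y_n(t)=\sum_j(\lambda_j/x_*)^{Lt}$ and
$$M_n^{(m)}=\sum_{k\in\mathbb N^m}\mathbb E\Big[\prod_{j=1}^m\frac{Y_n(k_j/L)}{2k_j}\Big]\delta_{k/L}.$$
Define $\mu_n^{(m)}$ in the same way, with joint cumulants in place of moments. Lemma 2.2 below shows that these measures converge vaguely on $(0,\infty)^m$. Hence so do the $M_n^{(m)}$, to limits $M^{(m)}$ that depend only on $b$. This convergence is the only property of $\mathbf X$ used in the rest of the proof.

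For $t'\le t\le t''$ we have $Y_n(t)\le Y_n(t')+Y_n(t'')$. Averaging over $t'$ and $t''$ shows that the supremum of $Y_n$ on a compact subset of $(0,\infty)$ has bounded moments of every order. The point processes are therefore tight. Points outside $[-R,R]$ contribute at most $e^{-Rt/2}(Y_n(t/2)+Y_n(2t))$ to $Y_n(t)$.

Let $\Xi=\sum\delta_{\xi_j}$ be a subsequential limit, and put $Y(t)=\sum e^{t\xi_j}$. By the last two bounds, $\Xi$ has no point at $\infty$, and $M^{(m)}$ has the continuous density $\mathbb E\prod_jY(t_j)/(2t_j)$. Uniqueness of Laplace transforms now determines all moment measures of $\Xi$.

These measures determine the law. Indeed, the $r$th cumulant of
$$W_s=\int_s^{2s}Y(t)\,\frac{dt}{2t}$$
is $\mu^{(r)}([s,2s]^r)$. Take $s=m^{-2/3}$. By Lemma 2.2 the first cumulant is at most $Cm^{4/3}$, and the $r$th is at most $r!\,C^r$ for $2\le r\le m$. The exponential formula for moments, evaluated at $m^{-1/3}$, gives $\mathbb EW_s^m\le(Cm^{4/3})^m$.

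Since $\Xi([-R,\infty))\le3e^{2R}W_s$, the integral against $\Xi$ of any nonnegative continuous function of compact support satisfies Carleman's condition for the Stieltjes moment problem. So the Laplace functional of $\Xi$ is determined.

Finally, $\operatorname{Var}W_s$ is bounded as $s\to0$, whereas under (2.1) $\mathbb EW_s$ is not. Thus $W_s\to\infty$ in probability along a sequence $s\to0$. This excludes configurations with finitely many points. ∎

**Lemma 2.2.** *In the setting of Theorem 2.1, the $\mu_n^{(m)}$ are positive measures and converge vaguely on $(0,\infty)^m$ to measures $\mu^{(m)}$ that depend only on $b$. For $s\le1$,*
$$\mu^{(1)}([s,2s])\le Cs^{-2},\qquad \mu^{(m)}([s,2s]^m)\le Cm!\,e^{C(ms)^3}\quad(m\ge2).$$
*Under (2.1), $\mu^{(1)}([s,2s])$ is unbounded as $s\to0$.*

*Proof.* **Parametrization.** Let $v_k=b_{k,n}+\varepsilon$. By (1.1) and $\sum b_{k,n}^2=p\varepsilon^2$, the measure $\nu_n=\sum_kb_{k,n}^2v_k\delta_{v_k}$ has mass one. Since $b_{k,n}\le k^{-1/3}$, it converges weakly to $\nu=\sum b_k^3\delta_{b_k}+(1-\sum b_k^3)\delta_0$. Define
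$$\phi_n(u)=\int\frac{u^2}{1+uv}\,\nu_n(dv),\qquad \phi_n[u,u']=\frac{\phi_n(u)-\phi_n(u')}{u-u'},$$
with $\phi_n[u,u]=\phi_n'(u)$, and define $\phi$ likewise from $\nu$. These functions are convex increasing bijections of $[0,\infty)$.

Write $w=w_*/(1+\varepsilon u)$ and $Q(w,w')=p^{-1}\sum_k\theta_k(w)\theta_k(w')$. Then
$$\varepsilon\theta_k(w)=\frac{b_{k,n}}{1+uv_k},\qquad x(w)=x_*\Big(1+\frac{\phi_n(u)}L\Big),\qquad p\varepsilon^2\big(1-Q(w,w')\big)=\phi_n[u,u'].\tag{2.2}$$
The first identity follows from $1+1/\theta_k(w)=1/(\tau_kw)$. The other two follow by substitution, using $\sum b_{k,n}^2=p\varepsilon^2$. We also have, for $u>0$,
$$\phi_n(u)\le u^2,\qquad \frac{\phi_n(u)}u\le\phi_n'(u)\le\frac{2\phi_n(u)}u,\qquad \phi_n(u)\ge\frac{p\varepsilon^3u^2}{1+\varepsilon u},\tag{2.3}$$
the last because $v_k\ge\varepsilon$.

**Maps.** Represent $\operatorname{tr}(p^{-1}\mathbf X\mathbf X^T)^k$ by a $2k$-gon with alternating black (row) and white (time) corners. Wick's formula expresses a joint cumulant as a sum over connected, colour-preserving gluings of sides. A gluing with $E$ edges has weight
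$$p^{-E}\prod_{\text{black vertices}}p\prod_{\text{white vertices}}N_{\deg},\qquad N_d=\operatorname{tr}\Gamma^d .$$
Division by $\prod 2k_j$ turns this into a sum over bicoloured maps with $m$ labelled faces, on orientable or non-orientable surfaces. Each map is weighted by $1/|\mathrm{Aut}|$. We classify maps by their excess $\chi=E-V\ge-1$, where $V$ is the number of vertices.

By the *transform* of a part of $\mu_n^{(m)}$ we mean its integral against $\prod_j(1+z_j/L)^{-Lt_j}$, where $z_j=\phi_n(u_j)>0$. By (2.2), this gives each black corner of face $j$ the weight $1/x(w_j)$. Locally uniform convergence of transforms implies vague convergence, by the continuity theorem for Laplace transforms.

Consider a black corner, together with all trees that can be planted in it. Its total weight $w$ is the smallest positive solution of
$$w=\sum_{l\ge0}\frac{R(w)^l}{x^{l+1}},\qquad R(w)=\frac1p\sum_{d\ge1}N_dw^{d-1},\tag{2.4}$$
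where $l$ counts branches. This equation says $x(w)=x$, so the weight in face $j$ is $w_j$.

Delete leaves repeatedly to obtain the *core* of a map. Each face of the core has equally many black and white corners, so we can move the factors $w_j$ to the white corners. After summation over the trees, a black core vertex has weight $p$ and a core edge has weight $1/p$. A white core vertex with corners in faces $j_1,\dots,j_d$ has weight $\sum_k\prod_l\theta_k(w_{j_l})$.

**Excess $-1$.** Here $m=1$ and the map is a tree. Rooted trees, including the one-vertex tree, have generating function $pw$ if a tree with $k$ edges receives $x^{-k-1}$. Differentiating in $x$ shows that $2t(t+1/L)\mu_{n,\rm tree}+pL^{-2}\delta_0$ has transform
$$\frac{(1+z/L)^2}{(1+\varepsilon u)^2\,\phi_n'(u)}.$$
With $u(z)=\phi^{-1}(z)$, the limit on $(0,\infty)$ therefore exists and satisfies
$$\int2t^2e^{-zt}\,\mu_{\rm tree}(dt)=u'(z)-u'(\infty).$$
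Taking $z=1/s$ gives $\mu_{\rm tree}([s,2s])\le Cs^{-2}$.

Under (2.1) we have $\phi(u)/u\to\infty$, so $u'(\infty)=0$. Then $\int2t(1-e^{-zt})\,d\mu_{\rm tree}=u(z)\to\infty$. Hence $\int_0^1t\,d\mu_{\rm tree}=\infty$, and $\mu_{\rm tree}([s,2s])$ is unbounded.

**Excess $0$.** The core is a cycle of length $2r$. It has either one face and $4r$ automorphisms, or two faces and $2r$ automorphisms. The transforms are
$$-\tfrac14\log(1-Q(w_1,w_1))\qquad\text{and}\qquad-\tfrac12\log(1-Q(w_1,w_2)).$$
By (2.2), their increments converge. So the measures converge after multiplication by $1-e^{-|t|}$, where $|t|=\sum t_j$. By (2.3), the increment between $z_j=1/s$ and $z_j=2/s$ is at most $\frac12\log4$. The limiting mass of $[s,2s]^m$ is therefore bounded.

**Excess $\chi\ge1$.** Suppress the core vertices of degree two and forget the colours. The result is a *scheme*, that is, a map with all degrees at least three. It has $V\le2\chi$ vertices and $E=V+\chi$ edges. Counting degree sequences, pairings of half-edges and twists gives
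$$\sum_{\text{schemes of excess }\chi}\frac1{|\mathrm{Aut}|}\le m!\sum_{V\le2\chi}\frac{4^E(2E-1)!!\,2^E}{V!}\le m!\,(C\chi)^\chi .$$

Colour the vertices of a scheme arbitrarily. The chains that can replace an edge have total weight $1/(p(1-Q))$, with an extra factor $Q$ if both ends are black. Here $Q$ is evaluated at the two adjacent faces. Multiply each vertex of degree $d$ by $\varepsilon^d$ and each edge by $\varepsilon^{-2}$, which leaves the product unchanged. The weights become
$$\text{white: }\sum_k\prod_{l=1}^d\frac{b_{k,n}}{1+u_{j_l}v_k},\qquad\text{black: }p\varepsilon^d,\qquad\text{edge: }\frac{1\text{ or }Q}{\phi_n[u_j,u_{j'}]}.\tag{2.5}$$
The factors $Q$ can be dropped in the limit, because they occur only at black vertices and $p\varepsilon^3(1-Q)=O(\varepsilon)$. The white and black weights add up to $\int v^{d-3}\prod_l(1+u_{j_l}v)^{-1}\nu_n(dv)+O(\varepsilon)$. Hence the transform of a scheme converges to
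$$\frac1{|\mathrm{Aut}|}\prod_{\text{vertices}}\int\frac{v^{d-3}\,\nu(dv)}{\prod_l(1+u_{j_l}v)}\ \prod_{\text{edges}}\frac1{\phi[u_j,u_{j'}]}.\tag{2.6}$$

It remains to sum over $\chi$. Let all $u_j=u\le1/\varepsilon$ and $z=\phi_n(u)$. By (2.3), the three weights in (2.5) are at most $zu^{1-d}$, $2zu^{1-d}$ and $u/z$. Thus the part $\mu^{(m)}_{n,\chi}$ of excess $\chi$ has transform at most
$$m!\,\big(C\chi/(uz)\big)^\chi.\tag{2.7}$$
This part charges $\{|t|\le T\}$ only if $\chi\le TL$. Since $\phi_n(1/\varepsilon)\ge p\varepsilon/2\ge cL$, we may then take $z=c\chi/T$. Using $u\ge\sqrt z$, we obtain
$$\mu_{n,\chi}^{(m)}(|t|\le T)\le m!\,(CT^3/\chi)^{\chi/2}.\tag{2.8}$$
The sum over $\chi$ is at most $m!\,e^{CT^3}$. Dominated convergence completes the proof. ∎

**Lemma 2.3.** *If $\sum b_k^3=1$ and $b_k\asymp k^{-\delta}$ with $1/3<\delta<1/2$, then the largest point $\xi_1$ of $\Xi_b$ satisfies $-\log\mathbb P(\xi_1>x)\asymp x^\beta$ as $x\to\infty$, where $\beta=1/(1-\delta)$.*

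*Proof.* Splitting sums at $k=u^{1/\delta}$ gives, for $u\ge1$,
$$\phi(u)\asymp u^{1/\delta-1},\qquad\int(1+uv)^{-3}\nu(dv)\asymp u^{1/\delta-3}.$$
Let $\mu_\chi$ be the part of $\mu^{(1)}$ of excess $\chi\ge1$, and let $G_\chi$ be its Laplace transform. For $z\ge1$,
$$(c\chi z^{-\beta})^\chi\le G_\chi(z)\le(C\chi z^{-\beta})^\chi,\tag{2.9}$$
where the lower bound is for odd $\chi$. The upper bound is (2.7), which also rules out a limiting atom at $t=0$.

For the lower bound, keep only the orientable cubic schemes in (2.6). In genus $i$, where $\chi=2i-1$, there are $2(6i-3)!/(12^i\,i!\,(3i-2)!)$ rooted ones with one face [18]. Division by the number $12\chi$ of flags leaves at least $(c\chi)^\chi$.

Let $T$ be large. Taking $z=\max(1,\chi/T)$ gives
$$\mu_\chi([0,2T])\le e^{2T}(C\chi^{1-\beta}T^\beta)^\chi.$$
The sum over $\chi$ is at most $\exp(CT^{1/\delta})$. Trees and cycles give $[T,2T]$ mass at most $Ce^{2T}$. Since $e^{T\xi_1}\le1+3W_T$, we get $\log\mathbb Ee^{T\xi_1}\le CT^{1/\delta}$.

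Conversely, take an odd $\chi\sim aT^{1/\delta}$ and $z=A\chi/T$. We have
$$G_\chi(z)\le\mu_\chi([0,T])+e^{-zT/2}G_\chi(z/2).$$
By (2.9), the last term is at most $G_\chi(z)/2$ if $A$ is large. If $a$ is then chosen small, $G_\chi(z)\ge e^\chi$. Also $\mu_\chi([0,1])\le e^\chi G_\chi(\chi)\le1$. Therefore
$$\int_1^T\mathbb EY(t)\,\frac{dt}{2t}\ge\tfrac12e^\chi-1.$$
On $[1,T]$ we have $Y(t)\le Y(1)(1+e^{T\xi_1})$. The Cauchy–Schwarz inequality yields $\log\mathbb Ee^{2T\xi_1}\ge cT^{1/\delta}$.

Thus $\log\mathbb Ee^{T\xi_1}\asymp T^{1/\delta}$. Markov's inequality gives the upper bound on the tail. The Paley–Zygmund inequality gives $\mathbb P(\xi_1>cT^{1/\delta-1})\ge\exp(-CT^{1/\delta})$, which is the lower bound. ∎

We now return to linear processes. By (A1), $\gamma$ is a probability distribution on $\mathbb Z$ with $\gamma(h)\sim\kappa|h|^{-1-\delta}$. Let $U_d$ be the random walk with step distribution $\gamma$. It is attracted to the symmetric $\delta$-stable process with Lévy measure $\kappa|x|^{-1-\delta}dx$, whose density at time one we call $q$. Gnedenko's local limit theorem says that
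$$d^{1/\delta}\mathbb P(U_d=h)-q(hd^{-1/\delta})\to0\quad\text{uniformly in }h.$$
In particular $\langle f^d\rangle=\mathbb P(U_d=0)\asymp d^{-1/\delta}$.

Kill the stable process on leaving $(0,1)$. Minus its generator is a multiple of the Dirichlet fractional Laplacian $(-\Delta)^{\delta/2}$. The eigenvalues of this operator satisfy $a_k\asymp k^\delta$ [3], and $0<a_1<a_2\le\dots$ because the killed semigroup is compact and positivity improving. Put
$$e(r)=q(0)r^{-1/\delta}-\sum_k\exp(-a_kr),\qquad K_j=\int_0^\infty r^je(r)\,dr .$$

As in [16], write $\mathbf X=\mathbf ZH$, here with $H=(c_{t-s})_{s\in\mathbb Z,\,1\le t\le n}$ and $c_j=0$ for $j<0$. The matrix $B=HH^T$ has nonnegative entries, and $\operatorname{tr}B^d=N_d$.

**Lemma 2.4.** *Under (A1) the following hold.*

1. *The numbers $a_{k,n}=n^\delta(1-\tau_k)$ satisfy $a_{k,n}\to a_k$ and $a_{k,n}\ge ck^\delta$.*
2. *The numbers $e_{n,d}=n\langle f^d\rangle-N_d$ are nonnegative, and $n^{-\delta}\sum_de_{n,d}\to K_0<\infty$. If $\delta<1/2$, then $n^{-2\delta}\sum_d(d-1)e_{n,d}\to K_1<\infty$.*
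3. *Uniformly in $d\ge1$ and $s\in\mathbb Z$, we have $N_d\asymp\tau_1^d(1+nd^{-1/\delta})$ and $(B^d)_{ss}\le CN_d/n$.*

*Proof.* Splitting at $|j|=d^{1/\delta}$ gives, uniformly in $h$,
$$d\sum_j|j|\gamma(j)\,\mathbb P(U_{d-1}=h-j)\le Cd\big(d^{-1/\delta}d^{(1-\delta)/\delta}+d^{-1}\big)\le C.\tag{2.10}$$
Let $R_d$ be the maximum minus the minimum of the walk up to time $d$. Counting the starting points from which a closed path stays in $\{1,\dots,n\}$ gives
$$N_d=\mathbb E[(n-R_d)_+;\,U_d=0].$$
The range $R_d$ is at most the sum of the absolute values of the steps. So (2.10) yields $0\le e_{n,d}\le C\min(1,nd^{-1/\delta})$.

The rescaled walk conditioned on $U_d=0$ converges in the Skorokhod topology to the stable bridge [12]. Let $R$ be the range of that bridge. If $d/n^\delta\to r>0$, then
$$N_d\to q(0)r^{-1/\delta}\,\mathbb E(1-r^{1/\delta}R)_+=\sum_k\exp(-a_kr),$$
because the middle expression is the integral of the killed transition density over the diagonal. Dominated convergence gives assertion 2.

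The continuity theorem for Laplace transforms gives $-n^\delta\log\tau_k\to a_k$. Moreover $k\tau_k^d\le N_d\le Cnd^{-1/\delta}$. Taking $d=\lceil(2Cn/k)^\delta\rceil$ gives $\tau_k^d\le1/2$, which completes assertion 1.

Let $d_0=\lceil n^\delta\rceil$. Then $N_{d_0}\asymp1\asymp\tau_1^{d_0}$. For $d\le d_0$ we have $N_d\asymp nd^{-1/\delta}$: use $e_{n,d}\le C$ when $d/d_0$ is small, and monotonicity of $N_d$ otherwise. Since $B_{ss'}\le\gamma(s-s')$, we also have $(B^d)_{ss}\le\langle f^d\rangle$. This proves assertion 3 for $d\le d_0$. For $d>d_0$, use $\tau_1^d\le N_d\le\tau_1^{d-d_0}N_{d_0}$ and $(B^d)_{ss}\le\tau_1^{d-d_0}(B^{d_0})_{ss}$. ∎

For $1/3<\delta<1/2$ we have $\sum a_k^{-3}<\infty=\sum a_k^{-2}$. Therefore
$$F(g)=\sum_k\big(a_k^{-2}-(a_k+g)^{-2}\big)$$
is an increasing bijection from $(-a_1,\infty)$ onto $\mathbb R$.

**Lemma 2.5.** *In the three cases of Theorem 1.1, $(b_{k,n})_k$ converges coordinatewise to, respectively, $0$, $(1,0,0,\dots)$, and*
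$$b_k=\frac{A^{-1/3}}{a_k+g},\qquad A=\sum_j(a_j+g)^{-3},\qquad g=F^{-1}(s-K_1).$$
*For any $y$, every subsequential limit either equals $(1,0,0,\dots)$ or satisfies (2.1).*

*Proof.* Put $g_n=n^\delta(1/w_*-1)>-a_{1,n}$, so that $\theta_k=n^\delta\tau_k/(a_{k,n}+g_n)$. Lemma 2.4 and $a_1<a_2$ give $a_{k,n}+g_n\ge ck^\delta$ for $k\ge2$. Pass to a subsequence along which $g_n\to g\in[-a_1,\infty]$ and all $b_{k,n}$ converge.

* If $g=\infty$, then $\theta_k/\theta_1\to1$ for every $k$, so $b=0$.
* If $-a_1<g<\infty$ and $\delta\le1/3$, then $\sum(a_k+g)^{-3}=\infty$, so $b=0$.
* If $-a_1<g<\infty$ and $\delta>1/3$, then $p=o(n^{3\delta})$. Dominated convergence gives $\varepsilon n^\delta\to A^{-1/3}$ and the stated form of $b$.
* If $g=-a_1$, then $\theta_1/n^\delta\to\infty$, so $b_2=0$. If also $\delta>1/3$, then $b_1=1$.

If $y>y_c$, choose $w<1$ with $y\langle(wf/(1-wf))^2\rangle>1$. By Lemma 2.4, eventually $w_*<w$, so $g=\infty$. This covers all $\delta\ge1/2$. Together with the list above, it proves the last assertion.

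Now let $\delta<1/2$. Since $\sum_k\theta_k(1)^2=\sum_d(d-1)N_d$, the equation $\sum\theta_k^2=p$ becomes
$$F_n(g_n):=\sum_k\tau_k^2\big(a_{k,n}^{-2}-(a_{k,n}+g_n)^{-2}\big)=s_n-K_1+o(1).$$
For $\delta>1/3$, the increasing functions $F_n$ converge locally uniformly to $F$. This identifies $g$ whenever $s_n$ has a limit in $[-\infty,\infty]$. For $\delta\le1/3$ and $s_n$ bounded below, $g=-a_1$ is impossible, because it would force $F_n(g_n)\to-\infty$.

Finally, let $y<y_c$. Then $-F_n(g_n)\ge cn^{1-2\delta}$, so $g_n<0$. The terms with $k\ge2$ contribute $O(\sum_{k\le n}k^{-3\delta})=o(n^{1-2\delta})$. Hence $\theta_1^2\ge cn$, while $\sum_{k\ge2}\theta_k^3\le\theta_2p=o(n^{3/2})$. Thus $b_1=1$. ∎

**Lemma 2.6.** *Under (A1) and (A2), the difference between $M_n^{(m)}$ and its Gaussian counterpart tends to zero in total variation on compact subsets of $(0,\infty)^m$.*

*Proof.* Expand the traces of powers of $p^{-1}\mathbf ZB\mathbf Z^T$. In the Gaussian case, the weight of a gluing is a sum over labellings. Each black vertex carries a row index $i$, each edge carries a time index $s$, and each white corner contributes an entry of $B$. All terms are nonnegative, so we may regard the labelling as random. Row indices are then independent and uniform. They are independent of the time indices, and time indices at different white vertices are independent.

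For general innovations, each term is multiplied by
$$\prod_{i,s}\frac{\mathbb EZ_{i,s}^{2l(i,s)}}{(2l(i,s)-1)!!}\in[0,1],$$
where $l(i,s)$ counts the edges labelled $(i,s)$. This factor equals one unless two edges have the same label, which we call a collision. It suffices to show that collisions have negligible mass.

Fix a compact set of values of $k/L$. The Gaussian mass on it is bounded, and each gluing has $E=O(n^{2/3})$ edges. By (2.8), at an arbitrarily small cost we may bound the excess of every component. This leaves finitely many schemes.

By Lemma 2.4, two edges at different white vertices have equal time indices with probability at most $C/n$. For two edges at cyclic distance $l\le d/2$ around a white vertex of degree $d$, the probability is
$$\frac1{N_d}\sum_s(B^l)_{ss}(B^{d-l})_{ss}\le\frac{CN_lN_{d-l}}{nN_d}\le C\big(n^{-1}+l^{-1/\delta}\big).$$
So a collision between edges at different black vertices has probability $O(p^{-1}(E^2/n+E))=o(1)$.

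For edges at the same black vertex, fix an integer $D$ and suppose that

* (a) all black degrees are at most $n^{1/4}$, and
* (b) any two parallel edges are at distance more than $D$ around their white vertex.

Parallel edges lie in the core, and their number is bounded in terms of the excess. Hence the collision probability is $O(En^{-3/4}+D^{-1/\delta})$. As $D$ is arbitrary, it remains to show that connected maps violating (a) or (b) have mass $o(1)$. On our compact set, mass is comparable to the transform at $u_j=1$.

*Violation of (a).* Given the core, or the root vertex of a tree, normalize the weights of the attached trees to a probability. Reveal the numbers of branches in (2.4) one at a time. Each is geometric with ratio $R(w)/x=1-1/(xw)\le1-c$. At most $O(L)$ of them occur, and each black degree exceeds a sum of boundedly many of them by a bounded amount. So the violation has probability $O(L\exp(-cn^{1/4}))$. The total weight is $O(p)$, which suffices.

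*Violation of (b), $\chi\ge1$.* At least one end of the parallel edges is a scheme vertex. A chain containing one of these edges has length at most two, so its factor in (2.5) drops to at most $1/(p\varepsilon^2)$.

If the black end is a scheme vertex, its weight is at most $p\varepsilon^3$. Otherwise the white end is a scheme vertex, and one of its core corners carries fewer than $D$ branches. This replaces one factor $\theta_k(w)$ by $\sum_{l=1}^D(\tau_kw)^l\le D$. The weight of that vertex is then at most $D\varepsilon\sum b_{k,n}^2=Dp\varepsilon^3$. In both cases the transform is $O(D\varepsilon)$.

*Violation of (b), $\chi=0$.* The core is a cycle of length two. These maps are dominated by a positive measure whose transform on the diagonal is a constant times
$$\frac1p\sum_k\theta_k(w)\sum_{l=1}^D(\tau_kw)^l .$$
Since $w\theta_k'(w)=\theta_k(w)(1+\theta_k(w))$ and $\sum\theta_k(1+\theta_k)\le Cp$, this expression changes by $O(D^2\varepsilon)$ between $u=1$ and $u=2$. Up to a constant, that change bounds the mass of our compact set. ∎

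*Proof of Theorem 1.1.* By Lemma 2.6, the conclusion of Theorem 2.1 holds under (A1) and (A2). Lemma 2.5 supplies $b$.

To identify $\Xi_0$, apply Theorem 2.1 to $\Gamma=I_p$. Then $b=0$ and $\xi_{1,n}=2^{-4/3}p^{2/3}(\lambda_1-4)$, which converges to the real Tracy–Widom law [7].

To identify $\Xi_{(1,0,\dots)}$, take the $1\times1$ matrix $\Gamma=1$. Then $\theta_1=\sqrt p$, $x_*=(1+p^{-1/2})^2$, and $p\lambda_1$ is chi-squared with $p$ degrees of freedom. The limit is a single $N(-2,2)$ point.

In case 3, condition (2.1) holds, so $\Xi_b$ has infinitely many points $\xi_1\ge\xi_2\ge\dots$. Lemma 2.4 gives
$$pn^{-\delta}\Big(x(1)-1-\frac np\Big\langle\frac f{1-f}\Big\rangle\Big)\to-K_0 .$$
The identity (2.2) at $w=1$ reads $pw_*(x(1)-x_*)=(w_*-1)^2\sum_k\theta_k(1+\theta_k)\theta_k(1)$. By dominated convergence, the limits in the theorem are
$$\zeta_j=A^{1/3}\xi_j-K_0-\sum_k\frac{g^2}{a_k(a_k+g)^2},\tag{2.11}$$
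with $A$ and $g$ as in Lemma 2.5. Lemma 2.3 gives (1.2). ∎

*Proof of Theorem 1.2.* By Lemma 2.5, every subsequential limit $\Xi_b$ is almost surely nonempty. So $\xi_{1,n}$ is tight, and $\lambda_1/x_*\to1$ in probability.

By Lemma 2.4, $x(w)-1/w-y\langle f/(1-wf)\rangle\to0$ uniformly on $(0,1]$. If $w_*>1$, then $x'(w)\ge-w^{-2}$ gives $0\le x(1)-x_*\le1/\tau_1-1\to0$. Hence $x_*\to\ell$, and so $\lambda_1\to\ell$.

For the eigenvector we use a perturbation argument of Hellmann–Feynman type. For small $\eta$ of either sign, the process $(X_{i,t}+\eta X_{i,t-h})/(1+\eta)$ satisfies (A1). Its spectral density is
$$f\cdot\Big(1-\frac{2\eta(1-\cos h\omega)}{(1+\eta)^2}\Big).$$
So the top eigenvalue for $X_{i,t}+\eta X_{i,t-h}$ has a limit $\ell(\eta)$, equal to $(1+\eta)^2$ times the minimum that defines $\ell$ for this density.

Since $1-\cos h\omega\le C(1-f)$, the function being minimized changes by $-2\eta yI(w)+O(\eta^2)$, uniformly in $w$. Here
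$$I(w)=\Big\langle\frac{f(1-\cos h\omega)}{(1-wf)^2}\Big\rangle$$
is bounded and continuous on $(0,1]$. The minimizer $w_y$ is unique, so $\ell'(0)=2\ell-2yI(w_y)$.

Let $\alpha$ be the unit left singular vector corresponding to $\psi$. Extend $\psi_t=(p\lambda_1)^{-1/2}\sum_i\alpha_iX_{i,t}$ to $1-h\le t\le0$. The panel with these $h$ extra columns has the same limit $\ell$, so $\sum_{t\le0}\psi_t^2\to0$ in probability. The variational principle now gives
$$1+2\eta\sum_{t=h+1}^n\psi_t\psi_{t-h}\le\sum_{t=1}^n(\psi_t+\eta\psi_{t-h})^2+o_{\mathbb P}(1)\le\frac{\ell(\eta)}\ell+o_{\mathbb P}(1).$$
Letting $\eta\to0$ from both sides, we find $\rho(h)=1-yI(w_y)/\ell$. This is the stated formula, because
$$y\Big\langle\frac f{(1-w_yf)^2}\Big\rangle=\ell-\frac1{w_y}\Big(1-y\Big\langle\frac{w_y^2f^2}{(1-w_yf)^2}\Big\rangle\Big)=\ell(1-\rho_\infty).$$

Finally, $\rho(h)-\rho_\infty=(y/\ell)\sum_dd\,w_y^{d-1}\mathbb P(U_d=h)$. This is summable in $h$ if $w_y<1$. If $w_y=1$, then $\delta<1/2$, and (2.10) gives $\mathbb P(U_d=h)\le C\min(h^{-1},d^{-1/\delta})$. The local limit theorem and dominated convergence yield
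$$h^{1-2\delta}\sum_dd\,\mathbb P(U_d=h)\to\int_0^\infty r^{1-1/\delta}q(r^{-1/\delta})\,dr\in(0,\infty).\qquad∎$$

## 3. Illustrative examples

Both examples use an elementary fact. Let $\pi_j$ be a probability sequence, symmetric or supported on $j\ge0$, with $\pi_j\sim Cj^{-1-\delta}$. Its convolution powers satisfy
$$\pi^{*m}_j\sim m\pi_j,\qquad \pi^{*m}_j\le Cm^{2+\delta}j^{-1-\delta},$$
the bound because one summand has size at least $j/m$. Geometric, logarithmic and Poisson mixtures of these powers therefore have the same power-law decay.

### 3.1. Fractional autoregressions

Let $\nabla^\delta$ be the fractional difference operator, and let $X_t+a\nabla^\delta X_t=Z_t$ with $a>0$. The transfer function $1/(1+a(1-z)^\delta)$ is a geometric mixture of powers of the probability generating function $1-(1-z)^\delta$. So (A1) holds, and the transition occurs for every $\delta<1/2$.

The fractionally integrated models in [16] have coefficients of the same order of magnitude. Their cusp lies at a zero of $f$ rather than at its maximum, and they do not satisfy (A1).

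### 3.2. A family with explicit constants

Let $f(\omega)=(1+a|1-e^{\mathrm i\omega}|^\delta)^{-1}$ with $a>0$ and $\delta<1/2$. The Fourier coefficients of $|1-e^{\mathrm i\omega}|^\delta$ at $j\ne0$ are negative and asymptotic to $-C|j|^{-1-\delta}$. Expanding the logarithm gives
$$\log f=\sum_{j\ne0}\beta_{|j|}(e^{\mathrm ij\omega}-1),\qquad 0<\beta_j\sim Cj^{-1-\delta}.$$
Thus $\sum_jc_jz^j=\exp\sum_{j\ge1}\beta_j(z^j-1)$ defines a filter that has spectral density $f$ and satisfies (A1).

Here $f/(1-f)=a^{-1}|1-e^{\mathrm i\omega}|^{-\delta}$. In terms of Euler's gamma function,
$$y_c=\frac{a^2\,\Gamma(1-\delta)^2}{\Gamma(1-2\delta)},\qquad \ell=1+\frac{y\,\Gamma(1-\delta)}{a\,\Gamma(1-\delta/2)^2}\quad(y\le y_c).$$
At $y=y_c$, the limiting autocorrelation of the leading principal component has spectral density proportional to
$$|1-e^{\mathrm i\omega}|^{-2\delta}+a|1-e^{\mathrm i\omega}|^{-\delta}.$$
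This is the spectrum of a sum of two independent fractionally integrated noises with memory parameters $\delta$ and $\delta/2$.

For instance, $a=1$ and $\delta=2/5$ give $y_c\approx0.483$. With $p=\lfloor n/y_c\rfloor$, the largest eigenvalue fluctuates on the scale $n^{-3/5}$, and its limit law has tail exponent $5/3$. The autocorrelations of the data decay like $h^{-7/5}$, while the limiting autocorrelations of the leading principal component decay like $h^{-1/5}$.
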